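# Reusing Queries at Every Scale: The Sharp Cost of Stochastic Zeroth-Order Optimization on Gaussian Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods such as ReLIZO save function evaluations by reusing those made near the current iterate. We determine how far reuse can go when evaluations are stochastic, in an average-case nonconvex model. The objective is a Gaussian field on the $d$-dimensional unit ball whose analytic dot-product covariance $\xi$ satisfies $\xi''(1)>\xi'(1)$. Each sample adds $\sigma$ times an independent copy of the field and may be evaluated repeatedly. For fixed $\xi$ and $\sigma>0$, as $d\to\infty$ and then $\varepsilon\to0$,
$$(C_\xi+o(1))\,\sigma^2d\,\varepsilon^{-1}\log^2(1/\varepsilon)$$
evaluations are necessary and sufficient to come within $\varepsilon\sqrt d$ of the model's algorithmic threshold in expectation. The constant $C_\xi$ is explicit. The lower bound covers every adaptive algorithm, with unlimited memory and computation. The matching algorithm reuses queries at all distance scales through a square-root factorization of the prefix-sum matrix. Without the factor $d$, the same formula gives the number of stochastic gradients needed. For polynomial $\xi$ and independent additive Gaussian noise, the same rate is optimal up to constants.

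## 1 Introduction

Zeroth-order (ZO) optimization builds search directions from function values alone. A full gradient costs about $d$ values, so discarding them after one step seems wasteful. Wang, Qin, Yang and Yan [1] proposed ReLIZO, which keeps earlier queries that lie within a distance bound of the iterate and interpolates them together with new ones. Their applications include architecture search and language-model fine-tuning, where evaluations are naturally stochastic. Their results raise a basic question: what is the best way to reuse stochastic queries, and how many are still needed?

We answer it for Gaussian fields with dot-product covariance, also known as mixed spherical spin glasses. These nonconvex landscapes have an *algorithmic threshold* $E_*\sqrt d$, the best value known to be efficiently reachable [2–5]. It can lie strictly below the global maximum.

An informal count shows the difficulty. Approaching the threshold to accuracy $\varepsilon$ calls for about $1/\varepsilon$ orthogonal steps, with the gradient known to relative mean-square error $\varepsilon$ at each one. Estimating these gradients separately costs order $d/\varepsilon^2$ evaluations. Averaging over nearby iterates does not improve the exponent, because the gradient moves like a Brownian motion along the path. We show that reuse at all scales removes almost a full factor $1/\varepsilon$, and that the remaining logarithms are unavoidable. Our contributions are as follows.

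**1) An optimal reuse scheme.** We reduce gradient estimation to a scalar tracking problem whose size does not depend on $d$. Our design probes the objective along directions that weight the step taken $t$ iterations ago by about $(\pi t)^{-1/2}$.

**2) A matching lower bound for all algorithms.** We show that any algorithm with a budget linear in $d$ implicitly solves a tracking problem of the same kind. Under Assumptions 3.1 and 3.2, this gives the sharp leading term as $d\to\infty$ and then $\varepsilon\to0$, for both function values and stochastic gradients (Theorem 3.5).

**3) The role of the noise and the design.** For polynomial covariances, the rate persists up to constants under independent additive noise (Theorem 3.6). Within our algorithmic template, using only independent samples taken at the iterates requires $\Omega(d/\varepsilon^2)$ evaluations, however they are reweighted later (Proposition 3.7).

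## 2 Related Work

**Zeroth-order optimization.** Evaluating one sample at several points is a standard oracle model [6]. Recent worst-case lower bounds treat exact convex values [7, 8] and nonconvex problems with reusable samples [9, 10]. ReLIZO [1] supports its reuse rule with experiments and a conditional convergence bound. To our knowledge, the stochastic query complexity of approaching the algorithmic threshold was not previously known, even up to constants.

**Optimization of Gaussian landscapes.** Building a solution from orthogonal increments is due to Subag [2]. Incremental message passing [3, 4] does so with gradient differences, and Algorithm 1 follows that idea. Huang and Sellke [5] proved that Lipschitz algorithms cannot exceed the threshold in even models. Benning and Döring analyze gradient span algorithms with exact gradients [11] and model sample losses by independent random functions [12]. Our lower bound needs no Lipschitz or span assumption. It uses the known device of reducing a posterior covariance through a weak side observation [13].

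**Variance reduction and prefix sums.** Recursive estimators measure gradient differences [14]. Dyadic trees of differences appear in continual counting [15] and submodular minimization [16]. The square-root factorization and its constant $1/\pi$ are known from private counting [17, 18], and singular-value lower bounds from the matrix mechanism [19].

**Remarks.** These ingredients belong to the works cited. What is new is the two-sided connection between prefix-sum estimation and unrestricted stochastic optimization, and the sharp complexity it yields. The proofs use only standard probability and linear algebra.

## 3 The Proposed Method

Since $f$ and $-f$ will have the same law, we maximize. Queries and outputs lie in the unit ball of $\mathbb R^d$.

**Assumption 3.1.** The objective $f$ is a centered Gaussian field with $\mathbb E f(x)f(y)=\xi(\langle x,y\rangle)$. The series $\xi(q)=\sum_{p\ge0}\xi_pq^p$ does not depend on $d$, has nonnegative coefficients and radius of convergence greater than one, and satisfies $\xi''(1)>\xi'(1)$.

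**Assumption 3.2.** A query $(x,i)$ returns $F_i(x)=f(x)+\sigma f_i(x)$, where $f,f_1,f_2,\dots$ are i.i.d. and $\sigma>0$ is fixed. Any sample $i$ may be queried any number of times.

The function $q\xi''(q)-\xi'(q)$ is strictly increasing on $[0,1]$ and has a unique zero $q_c\in[0,1)$. Define
$$w(q)=\sqrt{\xi''(\max\{q,q_c\})},\qquad \Xi(q)=\int_0^qw^2,\qquad E_*=\int_0^1w,\qquad \Lambda=\int_{q_c}^1\sqrt{w'}.$$
Then $0<\Lambda<\infty$. On $[0,q_c]$, $\Xi$ is the tangent to the convex function $\xi'$ at $q_c$. Hence $\Xi\le\xi'$, with equality on $[q_c,1]$.

Let $V_d(\alpha)$ be the supremum of $\mathbb Ef(\hat x)/\sqrt d$ over randomized adaptive algorithms that make at most $\alpha d$ queries and output $\hat x$. Algorithms may know $\xi$ and $\sigma$. We study the gaps
$$\Delta^-(\alpha)=E_*-\limsup_{d\to\infty}V_d(\alpha),\qquad \Delta^+(\alpha)=E_*-\liminf_{d\to\infty}V_d(\alpha).$$

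### 3.1 Gradient Estimation as Scalar Tracking

Fix a number of steps $K$, and let $\delta_1,\dots,\delta_K$ be the standard basis of $\mathbb R^K$. Let $\gamma,\gamma_1,\gamma_2,\dots$ be independent centered Gaussian fields on its unit ball, with covariance $\xi'(\langle c,c'\rangle)$. They model one partial derivative transverse to the optimization path. The model path is
$$c_k=K^{-1/2}(\delta_1+\dots+\delta_k).$$

A *design* is a finite list of triples $(k,c,i)$. Each has a stage $1\le k<K$, a point $c\in\operatorname{span}(\delta_1,\dots,\delta_k)$ with $\|c\|<1$, and a sample $i$. It yields the measurement $\gamma(c)+\sigma\gamma_i(c)$. The *size* of the design is the number of triples.

Let $\hat\gamma_k$ be the conditional mean of $\gamma(c_k)$ given stages $1,\dots,k$, and put $A_k=\operatorname{Var}\hat\gamma_k$. The smallest mean-square error at stage $k$ is $\xi'(k/K)-A_k$. The increment $\gamma(c_K)-\gamma(c_k)$ is independent of those stages. Thus $\hat\gamma_k$ is also the conditional mean of $\gamma(c_K)$, and it is a Gaussian martingale.

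A *schedule* is a sequence $0=\bar A_0\le\dots\le\bar A_{K-1}$ with $\bar A_k\le A_k$. It lets us spend information evenly even if it arrives in bursts. Using independent Brownian bridges, extend the martingale to a Brownian motion $W$ with $W(A_k)=\hat\gamma_k$. Set
$$I_k=W(\bar A_k)-W(\bar A_{k-1}),\qquad \bar a_k=\bar A_k-\bar A_{k-1}.$$
Each $I_k$ is a fixed linear combination of measurements from stages at most $k$ and finitely many auxiliary independent standard Gaussians. Since $\gamma(c_K)-\hat\gamma_{K-1}$ is independent of $W$,
$$\operatorname{Cov}(I_j,I_k)=\bar a_k\mathbf 1_{j=k},\qquad \operatorname{Cov}(\gamma(c_K),I_k)=\bar a_k.\tag{1}$$

**Algorithm 1: Ascent with reused queries**

*Input:* a design and a schedule.

1. Fix a unit vector $v_1\in\mathbb R^d$. Draw a standard Gaussian vector for each auxiliary variable.
2. For $k=1,\dots,K-1$:
   - For each triple $(k,c,i)$, obtain $\nabla F_i\big(\sum_{j\le k}\langle c,\delta_j\rangle v_j\big)$ by forward differences, using $d+1$ queries, and store it.
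   - Form the linear combination defining $I_k$, with the stored gradients and Gaussian vectors in place of the scalars. If $\bar a_k=0$, use a fresh Gaussian vector instead.
   - Project the result orthogonally to $v_1,\dots,v_k$ to get $g_k$. Set $v_{k+1}=g_k/\|g_k\|$.
3. Return $\hat x=K^{-1/2}(v_1+\dots+v_K)$.

### 3.2 Reusing Queries at Every Scale

Split the path into windows. In a window of $n$ steps with first point, or *anchor*, $c_{k_0}$, write
$$\gamma(c_{k_0+j})=\gamma(c_{k_0})+L_j+R_j,\qquad L_j=\langle\nabla\gamma(c_{k_0}),\,c_{k_0+j}-c_{k_0}\rangle.\tag{2}$$
We estimate the anchor value by averaging, and the small remainder $R_j$ from its dyadic increments. The leading cost comes from $L_j$.

Let $\kappa_t=4^{-t}\binom{2t}{t}$, the coefficients of $(1-z)^{-1/2}$, and define
$$y_t=\sum_{i=1}^t\kappa_{t-i}\,\delta_{k_0+i}.$$
Squaring the generating function gives
$$L_j=K^{-1/2}\sum_{t=1}^j\kappa_{j-t}\,\partial_{y_t}\gamma(c_{k_0}).\tag{3}$$
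At stage $k_0+t$ we measure the derivative along $y_t$. By (3), that measurement is reused at every later step of the window.

We also reuse the samples. A difference quotient needs two measurements, but all quotients on one sample share the measurement at the anchor. Revisiting each sample at well-separated stages brings the cost per derivative close to one.

### 3.3 Convergence Analysis

The first two lemmas give the upper bound on the number of queries.

**Lemma 3.1.** *For any design and schedule, and any $\alpha$ greater than the size of the design,*
$$\liminf_{d\to\infty}V_d(\alpha)\ge\sum_{k=1}^{K-1}\sqrt{\bar a_k/K}.$$
*The right side is the limit of $\mathbb Ef(\hat x)/\sqrt d$ for Algorithm 1 with exact gradients.*

**Lemma 3.2.** *Let $\theta\in C^1[0,1]$ be positive and let $C>\sigma^2\pi^{-2}\int_0^11/\theta$. For all small $\varepsilon$ there is a design with $K\ge\varepsilon^{-1}\log(1/\varepsilon)$ and size at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ that admits the schedule*
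$$\bar A_k=\bar A(k/K),\qquad \bar A(q)=\Xi\big((q-\varepsilon\theta(q))_+\big).$$

The next lemma converts tracking error into lost objective value. Put $\ell(u)=w'(r)/(2w(r)^4)$ when $u=\xi'(r)$ with $q_c<r<1$, and $\ell(u)=0$ otherwise. A change of variables gives $\int\sqrt\ell\,du=\Lambda/\sqrt2$.

**Lemma 3.3.** *If $a,P\ge0$ are measurable and $\int_0^ra\le\xi'(r)-P(\xi'(r))$ for all $r\in[0,1]$, then*
$$\int_0^1\sqrt a\le E_*-\int\ell P\,du.$$

We now describe the constraints on an arbitrary algorithm. Fix an integer $m\ge1$, and set $N=\lceil\alpha m\rceil+1$ and $\beta=\alpha/\sigma^2$. Let $L$ be the constant in (6) below, which depends only on $\xi$. Call $(q_k,a_k,p_k)_{k=0}^N$ *admissible* if:

- **(A1)** $0\le q_0\le\dots\le q_N\le1$, $a_0=0$, $0\le a_k\le L^2/m$ and $p_k\ge0$.
- **(A2)** $\sum_{j\le k}a_j+p_k\le\xi'(q_k)$ for every $k$.
- **(A3)** For all $\lambda_0,\dots,\lambda_N\ge0$ and $n\ge1$,
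$$s_1+\dots+s_n\le\Big((n+\beta)\sum_k\lambda_kp_k\Big)^{1/2},$$
where $s_1^2\ge s_2^2\ge\cdots$ are the eigenvalues of $\big(\sqrt{\lambda_j\lambda_k}\,\xi'(q_{\min(j,k)})\big)_{j,k}$, padded with zeros.

**Lemma 3.4.** *For every $\alpha>0$ and $m\ge1$,*
$$\limsup_{d\to\infty}V_d(\alpha)\le\sup_{\mathrm{admissible}}\sum_{k=1}^N\sqrt{a_k(q_k-q_{k-1})}+\frac{2L}{\sqrt m}.$$

Together, the lemmas give the main result.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, as $\alpha\to\infty$,*
$$\Delta^\pm(\alpha)=(1+o(1))\,\frac{\sigma^2\Lambda^2}{2\pi^2}\,\frac{\log^2\alpha}{\alpha}.$$
*The same holds if the budget is instead $\alpha$ evaluations of stochastic gradients $\nabla F_i(x)$.*

Inverting this relation gives the formula in the abstract, with $C_\xi=\Lambda^2/(2\pi^2)$. The rate does not depend on being able to revisit a sample, at least for polynomial covariances.

**Theorem 3.6.** *Let $\xi$ be a polynomial satisfying Assumption 3.1. Suppose each query returns $f(x)$ plus fresh independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. There are $c,C>0$ depending only on $\xi$ such that, for all sufficiently large $\alpha$,*
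$$c\,\sigma^2\frac{\log^2\alpha}{\alpha}\le\Delta^-(\alpha)\le\Delta^+(\alpha)\le C\,\sigma^2\frac{\log^2\alpha}{\alpha}.$$

All proofs are in Appendix A.

### 3.4 Relationship with Reuse near the Iterate

Like ReLIZO, Algorithm 1 forms each direction as a linear combination of old and new difference quotients. Its regression weights replace the hard distance bound. Better weights alone do not give the optimal rate, however. The queries must also be chosen with later reuse in mind.

**Proposition 3.7.** *Suppose a design has size $N\ge1$, and each measurement is taken at a path point $c_k$ with its own sample. For every $K$ and every schedule,*
$$\sum_{k=1}^{K-1}\sqrt{\bar a_k/K}\le E_*-cN^{-1/2},$$
*where $c>0$ depends only on $\xi$ and $\sigma$.*

This proposition concerns designs for Algorithm 1. The lower bound that applies to ReLIZO itself, run in our model, is Theorem 3.5.

## 4 Examples

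The constants follow by direct integration.

| Covariance $\xi(q)$ | Threshold $E_*$ | Constant $C_\xi$ |
|---|---|---|
| $q^p$, $p\ge3$ | $2\sqrt{(p-1)/p}$ | $4(p-2)\sqrt{p(p-1)}/(\pi^2p^2)$ |
| $e^{\lambda(q-1)}$, $\lambda>1$ | $2-e^{(1-\lambda)/2}$ | $4(1-e^{(1-\lambda)/4})^2/\pi^2$ |

On the unit sphere, the second covariance is the squared-exponential kernel with length scale $\lambda^{-1/2}$.

## 5 Conclusion, Limitations and Future Work

On the landscapes studied here, optimal reuse makes the cost of approaching the threshold nearly linear in $1/\varepsilon$. The remaining factor $\pi^{-2}\log^2(1/\varepsilon)$ comes from the singular values of integration, and no algorithm avoids it.

**Limitations and future work.** The results are average-case, and $d$ tends to infinity before $\varepsilon$ tends to zero. The algorithm uses $\xi$, $\sigma$ and exact real arithmetic, and we report no experiments. The sharp constant requires the noise to have the same covariance as the objective, up to scale. We do not determine the constant for additive noise or treat the case $\xi''(1)\le\xi'(1)$.

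## References

[1] X. Wang, X. Qin, X. Yang, J. Yan. ReLIZO: Sample reusable linear interpolation-based zeroth-order optimization. *NeurIPS*, 2024.

[2] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[3] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[4] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[5] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[6] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[7] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.

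[8] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

[9] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[10] H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[11] F. Benning, L. Döring. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.

[12] F. Benning, L. Döring. Random function descent. *NeurIPS*, 2024.

[13] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

[14] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[15] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

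[16] B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.

[17] H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.

[18] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.

[19] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.

## A Convergence Analysis

We use the standard fact that conditioning a Gaussian on adaptively chosen linear measurements gives the same posterior as if the realized measurements had been fixed in advance.

### A.1 Proof of Lemma 3.1

Take $d>K$ and first use exact gradients. Differentiating the covariance gives
$$\operatorname{Cov}(\partial_uf(x),\partial_{u'}f(x'))=\xi'(\langle x,x'\rangle)\langle u,u'\rangle+\xi''(\langle x,x'\rangle)\langle u,x'\rangle\langle u',x\rangle,\tag{4}$$
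$$\operatorname{Cov}(f(x'),\partial_uF_i(x))=\xi'(\langle x,x'\rangle)\langle u,x'\rangle.\tag{5}$$

Hold the frame $(v_j)$ fixed and view each $g_k$ as a linear measurement of the fields and auxiliary vectors. Let $j\le k$ with $\bar a_j,\bar a_k>0$. Take $u\perp v_1,\dots,v_k$ and $u'\perp v_1,\dots,v_j$. All points used through stage $k$ are orthogonal to $u$, so the last term of (4) vanishes. By (1),
$$\operatorname{Cov}(\langle u,g_k\rangle,\langle u',g_j\rangle)=\bar a_k\mathbf 1_{j=k}\langle u,u'\rangle.$$

The vectors $v_1,\dots,v_k$ depend only on $g_1,\dots,g_{k-1}$. Conditionally on these, $g_k$ is therefore an isotropic Gaussian with variance $\bar a_k$ per coordinate in $d-k$ dimensions.

By (5) and (1), again for a fixed frame, $\operatorname{Cov}(f(\hat x),\langle u,g_k\rangle)=\bar a_k\langle u,\hat x\rangle$. Stages with $\bar a_k=0$ carry no information about $f$. Hence
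$$\mathbb E[f(\hat x)\mid g_1,\dots,g_{K-1}]=\sum_{\bar a_k>0}\langle g_k,\hat x\rangle=K^{-1/2}\sum_{\bar a_k>0}\|g_k\|.$$
Taking expectations and dividing by $\sqrt d$ gives the stated limit.

For fixed $d$, let the finite-difference step tend to zero. The design points are interior, the fields are smooth, and almost surely every $g_k\ne0$. So the output converges almost surely to the exact-gradient output. Since $\mathbb E\sup|f|<\infty$, its expected value converges too. Each triple costs $d+1$ queries, which fits the budget for large $d$. ∎

### A.2 Proof of Lemma 3.2

Fix $\eta\in(0,1/4)$ and $m=\lceil1/\eta\rceil$. Let $\theta_0=\min\theta$. There is $C_0$ with $w(q)^2\le C_0w(q/2)^2$ on $[0,1]$, because either $w(0)>0$ or $w^2$ is a power series with a positive lowest term. Put $\rho_0=4C_0/\theta_0$.

Choose a first window $[0,q_*]$ with $0<q_*<\min\{1,\eta/\rho_0\}$. Split $[q_*,1]$ into finitely many windows $I=[a,b]$, short enough that
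$$\xi''(b)-\xi''(a)\le\eta^2\theta_0w(a)^2,\qquad \sum_I\frac{|I|}{\theta_I}\le\int_0^1\frac1\theta+\eta,$$
where $\theta_I=\min_I\theta$. Take all endpoints rational. Let $K$ be the least multiple of their common denominator that is at least $\varepsilon^{-1}\log(1/\varepsilon)$. Set $H=\lfloor\log_2K\rfloor+1$.

For small $\varepsilon$, $\bar A$ is nondecreasing. It therefore suffices to estimate $\gamma(c_k)$ at stage $k$ with mean-square error less than $\Xi(q)-\bar A(q)$, whenever $q=k/K$ satisfies $\bar A(q)>0$.

We use disjoint samples for the three terms of (2), and omit measurements that would fall at stage $K$. We analyze exact directional derivatives. Their difference quotients converge in $L^2$, so the strict error bounds persist for a small enough step.

*Anchors.* Average $K$ samples at each anchor. The error at the left endpoint $a$ is $\sigma^2\xi'(a)/K$, and the total size is $O(K)$.

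*Remainders.* In the first window, replace $L_j$ by zero in (2). The increment of $R$ over $[q,q']$ then has variance $\int_q^{q'}\xi''$.

In any other window, the increment of $L$ has variance $\xi''(a)(q'-q)$, and this is also its covariance with the increment of $\gamma$. The increment of $R$ therefore has variance $\int_q^{q'}(\xi''-\xi''(a))$.

Consider all dyadic index intervals contained in a window. For one of length $\lambda$ in $q$-units, average its $R$-increment over $\lceil\rho\sigma^2H\lambda/\varepsilon\rceil$ new samples, at the stage of its right endpoint. Each sample needs at most four measurements. Every prefix is a union of at most $H$ dyadic intervals. If each of their increments has variance at most $v$ times its length, then
$$\text{error}\le\frac{\varepsilon v}{\rho},\qquad \text{size}\le\frac{4\rho\sigma^2H^2|I|}{\varepsilon}+O(K).$$
Take $\rho=\rho_0$ in the first window and $\rho=\eta$ elsewhere. The total size is at most $8\eta\sigma^2H^2/\varepsilon+O(K)$.

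*The first window.* Here $v=w(q)^2$ is valid, so the total error is at most
$$\sigma^2\xi'(0)/K+\tfrac14\varepsilon\theta_0w(q/2)^2.$$
If $\bar A(q)>0$, then $q>\varepsilon\theta(q)$ and $\Xi(q)-\bar A(q)\ge\frac12\varepsilon\theta_0w(q/2)^2$. If $\xi'(0)=0$, the anchor error vanishes. Otherwise $w(0)>0$ and the anchor error is $o(\varepsilon)$. The required bound holds in both cases.

*Linear terms.* The numbers $\kappa_t$ decrease and satisfy $\kappa_t\le(t+1)^{-1/2}$. By Stirling's formula,
$$Z:=\sum_{t<K}\kappa_t^2=(1+o(1))\,\pi^{-1}\log(1/\varepsilon).$$
In a window with $n=K|I|$ steps, create $\tau=\lceil n/m\rceil$ batches, each of
$$M=\left\lceil\frac{\sigma^2Z^2}{(1-2\eta)K\varepsilon\theta_I}\right\rceil$$
samples. At step $t$, average the derivative along $y_t$ over batch $t\bmod\tau$. This needs $M(n+\tau)$ measurements in the window.

Each $y_t$ is orthogonal to the anchor. The errors at steps $t,t'$ therefore have covariance $\sigma^2\xi''(a)\langle y_t,y_{t'}\rangle/M$ if they share a batch, and zero otherwise. We have $\|y_t\|^2\le Z$. For $|t-t'|\ge\tau$,
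$$0\le\langle y_t,y_{t'}\rangle\le\kappa_\tau\sum_{j<n}\kappa_j\le2\sqrt m.$$
Each batch is used at most $m$ times. So the error covariance matrix has norm at most $\sigma^2w(a)^2(Z+2m^{3/2})/M$. By (3), the error in $L_j$ is at most
$$\frac{\sigma^2w(a)^2Z(Z+2m^{3/2})}{MK}\le(1-2\eta+o(1))\,\varepsilon\theta_Iw(a)^2.$$

Adding the remainder and anchor errors gives at most $(1-\eta+o(1))\varepsilon\theta_Iw(a)^2$. This suffices, since $\Xi(q)-\bar A(q)\ge(1-o(1))\varepsilon\theta_Iw(a)^2$ uniformly on $I$.

Finally, the total size divided by $\varepsilon^{-1}\log^2(1/\varepsilon)$ has limit superior at most
$$\frac{1+\eta}{1-2\eta}\,\frac{\sigma^2}{\pi^2}\Big(\int_0^1\frac1\theta+\eta\Big)+\frac{8\eta\sigma^2}{(\log2)^2}.$$
This is less than $C$ for small $\eta$. ∎

### A.3 Proof of Lemma 3.3

We have $\sqrt a\le\frac12(w+a/w)$ on $(0,1]$. By Tonelli's theorem,
$$\int_0^1\frac aw=\frac1{w(1)}\int_0^1a+\int_{q_c}^1\Big(\int_0^ra\Big)\frac{w'(r)}{w(r)^2}\,dr.$$
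For $a=w^2$ this expression equals $E_*$. Since $\Xi=\xi'$ on $[q_c,1]$, the hypothesis gives
$$\int_0^1\frac aw\le E_*-\int_{q_c}^1P(\xi'(r))\frac{w'(r)}{w(r)^2}\,dr=E_*-2\int\ell P\,du.\qquad∎$$

### A.4 Proof of Lemma 3.4

By fixing its random seed, we may assume that the algorithm is deterministic. Throughout, $\alpha$ and $m$ are fixed and $d\to\infty$.

**Step 1: Linear measurements.** Write $f(x)=\langle G,\Phi(x)\rangle$, where $\Phi(x)=(\sqrt{\xi_p}\,x^{\otimes p})_{p\ge0}$ and $G$ has independent standard Gaussian coordinates. Let $D(x)$ be the derivative of $\Phi$. Since the radius of convergence exceeds one, there is $L=L(\xi)$ such that on the ball
$$\|D(x)\|\le L,\qquad\|D(x)-D(y)\|\le L\|x-y\|.\tag{6}$$
Equation (4) becomes
$$D(x)^*D(y)=\xi'(\langle x,y\rangle)I+\xi''(\langle x,y\rangle)\,yx^\top.\tag{7}$$

Apply Gram–Schmidt, separately for each sample, to the features queried on that sample. Query $s$ is then equivalent to observing
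$$\langle G,h_s\rangle+\sigma\zeta_s,\qquad\|h_s\|\le1.\tag{8}$$
Here $h_s$ is determined by the past, and $\zeta_s$ is standard Gaussian and independent of $G$ and the past. We prove the bound for any algorithm making at most $\alpha d$ observations of the form (8).

Pad with $h_s=0$ to obtain $N$ blocks of $b=\lceil d/m\rceil$ observations. The posterior covariance after $s$ observations is
$$\Sigma_s=(I+J_s)^{-1},\qquad J_s=\sigma^{-2}\sum_{r\le s}h_rh_r^*,\qquad \operatorname{tr}J_s\le\beta d.$$
The posterior mean is $\sum_{r\le s}z_re_r$. The normalized innovations $z_r$ are i.i.d. standard Gaussian, and
$$e_s=\frac{\Sigma_{s-1}h_s}{\sqrt{\sigma^2+\langle h_s,\Sigma_{s-1}h_s\rangle}},\qquad\sum_{r\le s}e_re_r^*=I-\Sigma_s\preceq I.\tag{9}$$
The vector $e_s$ is a function of $z_1,\dots,z_{s-1}$, and $\hat x$ is a function of $z$. Write $\sum_{s\in j}$ for a sum over block $j$, and put $S_j=\sum_{s\in j}z_se_s$. Then
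$$\mathbb Ef(\hat x)=\sum_{j=1}^N\mathbb E\langle S_j,\Phi(\hat x)\rangle,\qquad\|S_j\|^2\le\sum_{s\in j}z_s^2.\tag{10}$$

**Step 2: A weak side observation.** For the analysis only, let $Y_1,Y_2,\dots$ equal $\hat x$ plus independent standard Gaussian vectors. Let $C_{j,r}$ be the covariance of $\hat x$ given the first $j$ blocks and $Y_1,\dots,Y_r$.

The best linear estimator based on one further $Y$, together with $\|C_{j,r}\|\le1$, gives
$$\mathbb E\operatorname{tr}C_{j,r}-\mathbb E\operatorname{tr}C_{j,r+1}\ge\mathbb E\operatorname{tr}\big[C_{j,r}^2(I+C_{j,r})^{-1}\big]\ge\tfrac12\mathbb E\|C_{j,r}\|_F^2.$$
Sum over $r<n_d:=\lceil\log\log d\rceil$ and over $j$. Some $r<n_d$ then satisfies
$$\sum_{j=0}^N\mathbb E\|C_{j,r}\|_F^2\le2(N+1)/n_d\longrightarrow0.$$

Fix this $r$. Let $\mathcal G_j$ be generated by $Y_1,\dots,Y_r$ and the first $j$ blocks. Define
$$\mu_j=\mathbb E[\hat x\mid\mathcal G_j],\qquad q_j=\|\mu_j\|^2,\qquad D_j=D(\mu_j).$$
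Thus $\mu_N=\hat x$ and $\sum_j\mathbb E\|\mu_j-\mu_{j-1}\|^2\le1$.

For $j\le k$, let $\mu_k'$ be a conditionally independent copy of $\mu_k$ given $\mathcal G_j$. Since $\operatorname{Cov}(\mu_k\mid\mathcal G_j)\preceq C_{j,r}$,
$$\mathbb E\langle\mu_k-\mu_j,\mu_k'-\mu_j\rangle^2\le\mathbb E\|C_{j,r}\|_F^2,\qquad\mathbb E\langle\mu_k-\mu_j,\mu_j\rangle^2\le\mathbb E\|C_{j,r}\|_F.$$
Hence, in $L^2$,
$$\langle\mu_k,\mu_k'\rangle-q_j\to0,\qquad\langle\mu_k,\mu_j\rangle-q_j\to0.\tag{11}$$

Let $\mathbb Q$ be the law under which the $Y_i$ are standard Gaussian and independent of $z$, with each $\mu_j$ kept as the same function of $(z,Y)$. The true law has density $\prod_{i\le r}\exp(\langle Y_i,\hat x\rangle-\|\hat x\|^2/2)$ with respect to $\mathbb Q$. The second moment of this density is at most $e^r$. So for any random variable $X$,
$$\mathbb E|X|\le O(\sqrt{\log d})\,(\mathbb E_{\mathbb Q}X^2)^{1/2}.\tag{12}$$

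**Step 3: The objective value.** By (11) with $k=N$,
$$\mathbb E\big\|\mathbb E[\Phi(\hat x)\mid\mathcal G_j]-\Phi(\mu_j)\big\|^2=\mathbb E\big[\xi(\langle\mu_N,\mu_N'\rangle)-2\xi(\langle\mu_N,\mu_j\rangle)+\xi(q_j)\big]\to0.$$
We may therefore replace $\Phi(\hat x)$ by $\Phi(\mu_j)$ in term $j$ of (10), at a cost $o(\sqrt d)$. Now expand $\Phi(\mu_j)$ around $\mu_{j-1}$.

Under $\mathbb Q$, the constant term $\langle S_j,\Phi(\mu_{j-1})\rangle$ is a martingale sum. Its second moment is at most $\xi(1)$ by (9), so it is negligible by (12).

The Taylor remainder has norm at most $L\|\mu_j-\mu_{j-1}\|^2$, and $\mathbb E(\|S_j\|-\sqrt b)_+=O(1)$ by (10). All remainders together contribute at most $L\sqrt b+O(1)$.

For the linear term, put $v_s=D_{j-1}^*e_s$ for $s$ in block $j$. Their Gram matrix has norm at most $L^2$. Let $\Gamma$ be its strictly lower triangular part. Dyadic splitting writes $\Gamma$ as a sum of $\lceil\log_2b\rceil$ matrices, each made of submatrices with disjoint rows and columns. Thus $\|\Gamma\|\le L^2\lceil\log_2b\rceil$. Moreover,
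$$\|D_{j-1}^*S_j\|^2-\sum_{s\in j}\|v_s\|^2=\sum_{s\in j}(z_s^2-1)\|v_s\|^2+2\sum_{s\in j}z_s(\Gamma z)_s.$$
Under $\mathbb Q$, both terms on the right are martingale sums with second moment $O(d\log^2d)$. By (12), they are $o(d)$ in $L^1$ under the true law.

Define $a_0=0$ and $a_j=d^{-1}\sum_{s\in j}\|D_j^*e_s\|^2$, so that $a_j\le L^2b/d$. By (6),
$$\Big(\sum_{s\in j}\|v_s\|^2\Big)^{1/2}\le\sqrt{da_j}+L\sqrt b\,\|\mu_j-\mu_{j-1}\|.$$
Applying Cauchy–Schwarz to the linear term and collecting the estimates gives
$$\frac{\mathbb Ef(\hat x)}{\sqrt d}\le\mathbb E\sum_{j=1}^N\sqrt{a_j}\,\|\mu_j-\mu_{j-1}\|+\frac{2L}{\sqrt m}+o(1).\tag{13}$$

**Step 4: Old measurements do not anticipate the path.** For $j\le k$, put $U=D_k-D_j$ and $U'=D(\mu_k')-D_j$. The operator $\sum_{s\in j}e_se_s^*$ is $\mathcal G_j$-measurable and has Hilbert–Schmidt norm at most $\sqrt b$. Hence
$$\mathbb E\sum_{s\in j}\|U^*e_s\|^2\le\sqrt b\;\mathbb E\big\|\mathbb E[UU^*\mid\mathcal G_j]\big\|_{\mathrm{HS}}\le\big(b\,\mathbb E\|U^*U'\|_F^2\big)^{1/2}.$$
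By (7) and (11), $U^*U'$ equals $tI$ plus a matrix of Frobenius norm at most $4\xi''(1)$, where $t\to0$ in $L^2$. The bound is therefore $o(d)$.

So we can replace $D_j$ by $D_k$ in each $a_j$ with $j\le k$. Write $\Sigma=\Sigma_{Nb}$ and $p_k=d^{-1}\operatorname{tr}(D_k^*\Sigma D_k)$. By (9), (7) and $\Sigma\preceq\Sigma_{kb}$,
$$\sum_{j\le k}a_j=\frac1d\operatorname{tr}\big(D_k^*(I-\Sigma_{kb})D_k\big)+o(1)\le\xi'(q_k)-p_k+o(1),\tag{14}$$
where the errors vanish in $L^1$.

**Step 5: The spectral constraint.** Let $\Pi$ project onto the orthogonal complement of $\mu_0,\dots,\mu_N$. Its rank $d'$ is at least $d-N-1$. By (7),
$$\Pi D_j^*D_k\Pi=\xi'(\langle\mu_j,\mu_k\rangle)\Pi.$$
Let $s_i^2$ be the eigenvalues of $\big(\sqrt{\lambda_j\lambda_k}\,\xi'(\langle\mu_j,\mu_k\rangle)\big)_{j,k}$, in decreasing order. The operator $M=\sum_k\lambda_kD_k\Pi D_k^*$ has the same nonzero eigenvalues, each repeated $d'$ times.

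Every unit vector $\varphi$ satisfies $\langle\varphi,\Sigma\varphi\rangle\ge(1+\langle\varphi,J_{Nb}\varphi\rangle)^{-1}$. Apply this to the leading $nd'$ eigenvectors of $M$, omitting zero eigenvalues, and use Cauchy–Schwarz:
$$d\sum_k\lambda_kp_k\ge\operatorname{tr}(M\Sigma)\ge\frac{\big(d'\sum_{i\le n}s_i\big)^2}{nd'+\beta d}.\tag{15}$$

**Step 6: The limit.** The variables $\langle\mu_j,\mu_k\rangle$, $a_k$ and $p_k$ range over a fixed compact set. Pass to a subsequence that attains the limit superior of the value and along which they converge in law.

By (11), the limiting inner products are $q_{\min(j,k)}$. In particular, $\|\mu_j-\mu_{j-1}\|^2$ becomes $q_j-q_{j-1}\ge0$, which gives (A1). Inequality (14) gives (A2). Inequality (15) gives (A3) for rational weights, and then for all weights by continuity. The limit is almost surely admissible, and (13) completes the proof. ∎

### A.5 Proof of Theorem 3.5

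**Lower bound on the gap.** Fix an admissible sequence and put $u_k=\xi'(q_k)$. For $u\in[0,\xi'(1)]$, let $k(u)$ be the largest $k$ with $u_k\le u$. If there is none, set $k(u)=-1$, with $u_{-1}=p_{-1}=0$. Define
$$P(u)=p_{k(u)}+u-u_{k(u)}.$$

Let $a_k'$ be the increments of $\big(\sum_{j\le k}a_j-L^2/m\big)_+$. This removes total mass at most $L^2/m$. By Cauchy–Schwarz, replacing $a_k$ by $a_k'$ lowers the sum in Lemma 3.4 by at most $L/\sqrt m$. By (A1), $\sum_{j\le k}a_j'\le\sum_{j<k}a_j$.

Set $a(r)=a_k'/(q_k-q_{k-1})$ on each nonempty interval $[q_{k-1},q_k)$, and $a(r)=0$ elsewhere. By (A2), the pair $(a,P)$ satisfies the hypothesis of Lemma 3.3. Thus
$$\sum_k\sqrt{a_k(q_k-q_{k-1})}\le E_*-\int\ell P\,du+\frac L{\sqrt m}.\tag{16}$$

Fix $\eta\in(0,1)$. Choose a step function $0\le\ell_0\le\ell$, equal to a constant $\ell_I$ on each of $\nu$ disjoint intervals $I$ and zero elsewhere, with $\int\sqrt{\ell_0}\ge(1-\eta)\Lambda/\sqrt2$. On $L^2[0,\xi'(1)]$, define
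$$\mathcal V\varphi(u)=\sqrt{\ell_0(u)}\int_0^u\varphi,\qquad\mathcal V_0\varphi(u)=\sqrt{\ell_0(u)}\int_0^{u_{k(u)}}\varphi.$$
Write $\|\cdot\|_{(n)}$ for the Ky Fan norm, the sum of the $n$ largest singular values.

The singular values of $\mathcal V_0$ are the $s_i$ of (A3) for the weights $\lambda_k=\int_{\{k(u)=k\}}\ell_0$. Also, $\|\mathcal V-\mathcal V_0\|_{\mathrm{HS}}^2=\int\ell_0(u)(u-u_{k(u)})\,du$. The triangle inequality and Cauchy–Schwarz give
$$\|\mathcal V\|_{(n)}\le\Big((n+\beta)\int\ell_0\,p_{k(u)}\,du\Big)^{1/2}+\sqrt n\,\|\mathcal V-\mathcal V_0\|_{\mathrm{HS}}\le\Big((2n+\beta)\int\ell P\,du\Big)^{1/2}.$$

On $I=[u_-,u_+]$, let $\varphi_{I,i}$ and $\psi_{I,i}$ be the $L^2$-normalized cosine and sine of $\pi i(u-u_-)/|I|$, extended by zero, for $i\ge1$. Each family is orthonormal, and
$$\mathcal V\varphi_{I,i}=\frac{\sqrt{\ell_I}\,|I|}{\pi i}\,\psi_{I,i}.$$
Using all $i\le n_0$ gives $\|\mathcal V\|_{(\nu n_0)}\ge(1-\eta)\Lambda\log n_0/(\sqrt2\pi)$. Therefore
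$$\int\ell P\,du\ge\frac{(1-\eta)^2\Lambda^2\log^2n_0}{2\pi^2(2\nu n_0+\beta)}.$$

This bound does not depend on $m$ or on the admissible sequence. Insert it into (16) and Lemma 3.4, and let $m\to\infty$. Take $n_0=\lceil\beta/\log\beta\rceil$, let $\alpha\to\infty$, and then let $\eta\to0$. This proves the lower bound on $\Delta^-$.

**Upper bound on the gap.** Use the design of Lemma 3.2. Cauchy–Schwarz on each grid cell gives
$$\sum_{k=1}^{K-1}\sqrt{\bar a_k/K}\ge\int_0^1\sqrt{\bar A'(q)}\,dq-O(1/K),$$
and $1/K=o(\varepsilon)$. Substitute $r=q-\varepsilon\theta(q)$, expand in $\varepsilon$, and integrate by parts:
$$\int_0^1\sqrt{\bar A'}=\int_0^{1-\varepsilon\theta(1)}\frac{w(r)\,dr}{\sqrt{1-\varepsilon\theta'(q(r))}}=E_*-\frac\varepsilon2\,\mathcal E(\theta)+o(\varepsilon),$$
where $\mathcal E(\theta)=w(0)\theta(0)+w(1)\theta(1)+\int_0^1w'\theta$.

For large $\alpha$, choose $\varepsilon$ with $C\varepsilon^{-1}\log^2(1/\varepsilon)=\alpha-1$. Apply Lemma 3.1, and then let $C$ decrease to its lower limit. This gives
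$$\limsup_{\alpha\to\infty}\frac{\alpha\,\Delta^+(\alpha)}{\log^2\alpha}\le\frac{\sigma^2}{2\pi^2}\,\mathcal E(\theta)\int_0^1\frac1\theta.$$

For small $\tau>0$, take $\theta=(w')^{-1/2}$ on $[q_c+\tau,1-\tau]$. Take $\theta=1/\tau$ on $[\tau,q_c-\tau]$ if that interval is nonempty, and $\theta=\sqrt\tau$ elsewhere. Smooth the jumps over sufficiently short intervals. As $\tau\to0$, both $\mathcal E(\theta)$ and $\int1/\theta$ tend to $\Lambda$. This proves the upper bound on $\Delta^+$.

**Stochastic gradients.** One gradient amounts to $d$ observations of the form (8), so the lower bound applies. Algorithm 1 needs one gradient per triple, so the upper bound applies too. ∎

### A.6 Proof of Theorem 3.6

Dividing a query by $\sqrt{\xi(1)}$ puts it in the form (8), with noise variance $\sigma^2/\xi(1)$. Sections A.4 and A.5 then give the lower bound.

For the upper bound, fix a finite subset $\mathcal U$ of the open unit disc that determines all bivariate polynomials of degree at most $\deg\xi$. Constants below depend only on $\xi$.

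Let $x$ be a point used at stage $k$, and let $u\perp v_1,\dots,v_k$ be a unit vector. Place a copy of $\mathcal U$ in the plane with axes $x/\|x\|$ and $u$, using $v_1$ as the first axis if $x=0$. Then $\partial_uf(x)$ is a linear combination of the values there, with bounded coefficients depending only on $\|x\|$. Doing this for an orthonormal basis of such $u$ costs $O(d)$ queries. It gives the projected gradient with independent isotropic Gaussian noise of known variance $O(\sigma^2)$.

The proof of Lemma 3.1 therefore applies to scalar designs that observe $\gamma(c)$ with such independent noise, at a cost of $O(d)$ queries per measurement. The noise is treated like the auxiliary variables.

The restriction of $\gamma$ to a plane is a nondegenerate Gaussian element of a fixed finite-dimensional space of polynomials. Standard deviation is a norm on the dual of that space, and the evaluations on $\mathcal U$ span the dual. So any linear functional of this restriction with variance $v$ can be measured without bias from $O(1)$ scalar measurements, with noise variance $O(\sigma^2v)$.

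This applies to $\gamma(0)$, measured at stage 2, and to each increment $\gamma(c_j)-\gamma(c_i)$ with $i<j$, measured at stage $\max\{j,2\}$. Now run the first-window construction of Section A.2 on all of $[0,1]$, with $\theta\equiv1$ and with $\sigma^2$ multiplied by a constant. No estimate is needed at stage 1, because $\bar A_1=0$.

The design has size $O(\sigma^2\varepsilon^{-1}\log^2(1/\varepsilon))$ for small $\varepsilon$. The calculation in Section A.5 gives a gap of $O(\varepsilon)$. ∎

### A.7 Proof of Proposition 3.7

Write $\gamma(c_k)=B(\xi'(k/K))$ for a standard Brownian motion $B$. Let $P(u)$ be the variance of $B(u)$ given all measurements.

For $r\in[k/K,(k+1)/K)$, set $a(r)=K\bar a_k$, with $\bar a_0=0$. With $u=\xi'(r)$, the variance of $B(u)$ given stages at most $k$ is $u-A_k$. Hence $\int_0^ra\le A_k\le u-P(u)$, and the same holds at $r=1$ with $k=K-1$. By Lemma 3.3, it suffices to show $\int\ell P\ge cN^{-1/2}$.

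Fix an interval on which $u$ and $\ell(u)$ are bounded below by positive constants. Divide it into $\lceil\sqrt N\rceil$ equal cells. At least half of them contain at most $2\sqrt N$ measurements.

On such a cell $I=[u_-,u_+]$, define
$$\psi(u)=\frac{\sqrt{2|I|}}{\pi}\sin\frac{\pi(u-u_-)}{|I|},$$
extended by zero. Write $B=\zeta\psi+\tilde B$, where $\zeta=\int\psi'\,dB$ is standard Gaussian and independent of $\tilde B$.

A measurement at $u$ has independent noise of variance $\sigma^2u$. Even if $\tilde B$ is revealed, the posterior precision of $\zeta$ is at most
$$1+\frac{2\sqrt N\,\|\psi\|_\infty^2}{\sigma^2u_-}=O(1).$$
Thus $\int_IP\ge c'\int\psi^2=c'|I|^2/\pi^2$. Summing over these cells gives $\int\ell P\ge cN^{-1/2}$. ∎
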